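# The Constant Term in the Exact Synthesis of Correlated Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu recently proved that the exact common information of a pair of $\rho$-correlated scalar Gaussian sources is $C=\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}$. This determines, up to $o(n)$, the least entropy $G_n$ of common randomness from which $n$ independent copies of the pair can be generated exactly. We determine it up to $o(1)$: for every fixed $0<\rho<1$,
$$G_n=nC+\log n+\log\frac{2\pi\rho(1-\rho)}{(1+\rho)^2}+\frac{\rho}{1+\rho}-2+o(1).$$
We also show that exact channel synthesis needs $G_n-nR_0+o(1)$ nats of communication at every fixed shared randomness rate $R_0<\frac12\log(1+\rho)+\frac{\rho}{1+\rho}$. The converse combines Fathi's transport inequality with a one-dimensional extremal bound and a variance inequality. The matching code uses a heat-equation identity to adapt the Gaussian decomposition to the source realization without losing exactness.

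**Index Terms.** Gaussian sources, exact common information, exact channel synthesis, redundancy, transport inequality.

## I. Introduction

### A. Common information

Two terminals observe a common random variable and use it, with private randomness, to generate correlated sources. Wyner [1] found the least rate of common randomness when the target law need only be approximated. Kumar, Li, and El Gamal [2] required the target law to be reproduced exactly. For a distribution $\pi_{XY}$, the cost at blocklength $n$ is then
$$G_n=\inf\{H(W):\ W\text{ discrete},\ X^n-W-Y^n,\ P_{X^nY^n}=\pi_{XY}^{\otimes n}\},$$
and the exact common information is $\lim_n G_n/n$.

Li and El Gamal [3] showed by a dyadic decomposition that this cost is finite for log-concave densities. Yu and Tan [4] gave a multi-letter formula for the limit on finite alphabets, and Yu [6] recently reduced it to a single-letter one.

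### B. Distributed channel synthesis

In channel synthesis [7]–[9], a sender observes $X^n\sim\pi_X^{\otimes n}$. The sender and a receiver share a variable $K$, independent of $X^n$ and uniform on $\lceil e^{nR_0}\rceil$ values. The sender draws a discrete message $M$ from $P_{M|X^nK}$, and the receiver draws $Y^n$ from $P_{Y^n|MK}$. Let $G_n(R_0)$ be the infimum of $H(M|K)$ over codes with $P_{X^nY^n}=\pi_{XY}^{\otimes n}$. In particular, $G_n(0)=G_n$.

With unlimited shared randomness, fine bounds on the communication are available. Li and El Gamal [10] gave a one-shot bound with a logarithmic excess over the mutual information, and Li [12] studied its optimal constant. Sriramu and Wagner [11] showed that the redundancy for nonsingular discrete channels is $(\frac12+o(1))\log n$. The results of [4]–[6], [9], which concern limited or no shared randomness, are of first order.

### C. The Gaussian setting

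From now on, $\pi_{XY}$ is the standard bivariate Gaussian law with correlation $\rho\in(0,1)$, and logarithms are natural. Put
$$C=\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}.$$
The upper bound of Yu and Tan [4] and the converse of Yu [5] give
$$nC\le G_n\le nC+o(n).\tag{1}$$
By [5] and [9], a pair $(R_0,R)$ of shared randomness and communication rates is admissible if and only if, for some $\alpha,\alpha'\in(\rho^2,1)$ with $\alpha\alpha'=\rho^2$,
$$R\ge\frac12\log\frac1{1-\alpha},\qquad R+R_0\ge\frac12\log\frac{1-\rho^2}{(1-\alpha)(1-\alpha')}+\frac{\rho\sqrt{(1-\alpha)(1-\alpha')}}{1-\rho^2}.\tag{2}$$
To our knowledge, (1) is the best estimate of $G_n$ for large $n$ in the literature.

### D. Main results

Define
$$\Gamma_n=nC+\log n+\log\frac{2\pi\rho(1-\rho)}{(1+\rho)^2}+\frac{\rho}{1+\rho}-2 .$$
We first sharpen the converse of [5].

**Theorem 1.** For every fixed $0<\rho<1$, $G_n\ge\Gamma_n-o(1)$.

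We then construct codes that meet this bound.

**Theorem 2.** For every fixed $0<\rho<1$, $G_n\le\Gamma_n+o(1)$.

Together, these replace the error $o(n)$ in (1) by $o(1)$.

**Theorem 3.** For every fixed $0<\rho<1$, as $n\to\infty$,
$$G_n=nC+\log n+\log\frac{2\pi\rho(1-\rho)}{(1+\rho)^2}+\frac{\rho}{1+\rho}-2+o(1).$$

*Remark 1.* For $-1<\rho<0$, the formula holds with $|\rho|$ in place of $\rho$. For $\rho=0$, $G_n=0$.

The proofs explain the new terms. Given $W$, a good code confines each source to a layer of thickness about $n^{-1/2}$, with a one-sided exponential profile. This costs $\log\frac{2\pi n\rho(1-\rho)}{(1+\rho)^2}-2$. The confinement suppresses part of the fluctuation of $|X^n|^2-|Y^n|^2$, and restoring that part costs a further $\frac\rho{1+\rho}$.

The same expansion governs channel synthesis below the threshold
$$R_0^*=\frac12\log(1+\rho)+\frac{\rho}{1+\rho}.$$

**Theorem 4.** For every fixed $0<\rho<1$ and $0\le R_0<R_0^*$,
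$$G_n(R_0)=\Gamma_n-nR_0+o(1).$$

*Remark 2.* The threshold cannot be raised. The second bound in (2) equals $C$ only at $\alpha=\rho$, where the first bound reads $R\ge C-R_0^*$. Thus the formula fails already at first order when $R_0>R_0^*$. We do not determine the lower-order terms for $R_0\ge R_0^*$.

The pointwise domination argument and the use of Fathi's inequality in Section II come from [5]. The one-parameter family of Gaussian decompositions in Section III is the one underlying (2). Covering most of the source and then synthesizing the remainder follows [2], [4]. Poisson codebooks are used in [10], and the dyadic treatment of the remainder follows [3].

## II. Proof of Theorem 1

We bound the probability of each value of $W$, retaining a one-dimensional gain and a covariance term. We then show that the exact law of the source forces a positive average cost from the conditional means and covariances.

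### A. Normalization

Write $X,Y$ for $X^n,Y^n$ multiplied by $(1-\rho)^{-1/2}$, and set
$$s=\frac\rho{1-\rho},\quad\theta=\frac\rho{1+\rho},\quad\sigma=1-2\theta,\quad c=\theta\sigma,\quad\beta=\theta(1-\theta),\quad C_0=\frac12\log\frac1\sigma .$$
We often use $\sigma s=\theta$, $\sigma(1+s)=1-\theta$, $\sigma(1+2s)=1$ and $c(1+s)=\beta$. In this notation,
$$C=C_0+\theta,\qquad\Gamma_n=nC+\log(2\pi cn)-2+\theta .$$

Each coordinate pair has variances $1+s$ and covariance $s$. The joint density is $\pi_n=(2\pi)^{-n}e^{-nC_0-Q}$, where $Q$ is the positive definite form
$$Q(x,y)=\tfrac12(|x|^2+|y|^2)-\tfrac\theta2|x+y|^2=\sigma\langle x,y\rangle+\tfrac{1-\theta}2|x-y|^2 .$$
Let $\gamma$ be the standard Gaussian measure in the relevant dimension, and $\phi$ its density. For $a,b\in\mathbb R^n$, the gradient of $Q$ at $(a,b)$ is $(v,v')$, with
$$v=(1-\theta)a-\theta b,\qquad v'=(1-\theta)b-\theta a.$$
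Expanding $Q$ gives
$$\log\frac{\phi(u)\phi(u')}{\pi_n(a+u,b+u')}=nC_0+Q(a,b)+\langle v,u\rangle+\langle v',u'\rangle-\tfrac\theta2|u+u'|^2.\tag{3}$$

Throughout, $L=\log n$, and $\tilde O(\cdot)$ hides fixed powers of $L$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Implied constants depend only on $\rho$.

### B. The Weight of a Product Component

We use the following inequality of Fathi [13]. If $\mu,\nu$ have finite second moments and $\mu$ is centered, then
$$W_2^2(\mu,\nu)\le2D(\mu\|\gamma)+2D(\nu\|\gamma).\tag{4}$$

Suppose that $p>0$ and that $f,g$ are probability densities with
$$p\,f(x)g(y)\le\pi_n(x,y)\tag{5}$$
almost everywhere. Then $f$ and $g$ are dominated by multiples of Gaussian densities, so their moments and entropies are finite. Set $f$ and $g$ to zero off their Lebesgue sets. Averaging over products of small balls shows that (5) now holds everywhere.

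Let $a,b$ be the means of $f,g$. Let $U\sim\mu$ and $U'\sim\nu$ be the corresponding centered vectors.

**Lemma 1.** Under (5),
$$\log\frac1p\ge nC_0+Q(a,b)+(1-\theta)\big[D(\mu\|\gamma)+D(\nu\|\gamma)\big].\tag{6}$$
Moreover, $\mathbb E|\langle v,U\rangle|$ and $\mathbb E|\langle v',U'\rangle|$ are at most $3\big[\log\frac3p-nC_0-Q(a,b)\big]$.

*Proof.* By (4), there is a coupling with $\frac12\mathbb E|U+U'|^2\le D(\mu\|\gamma)+D(\nu\|\gamma)$. Take logarithms in (5), substitute (3), and integrate against this coupling. This gives (6).

Next let $\tilde f(a+u)=f(a+u)(2+\operatorname{sgn}\langle v,u\rangle)/Z$, where $Z\in[1,3]$ is the normalizing constant. Then $(p/3)\tilde fg\le\pi_n$. The mean $\tilde a$ of $\tilde f$ satisfies $\langle v,\tilde a-a\rangle=\mathbb E|\langle v,U\rangle|/Z$. By (6) and convexity of $Q$,
$$\log\frac3p\ge nC_0+Q(\tilde a,b)\ge nC_0+Q(a,b)+\tfrac13\mathbb E|\langle v,U\rangle|.$$
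The bound for $U'$ is symmetric. ∎

Treating one direction separately gives the following refinement.

**Lemma 2.** Let $\mathbf e$ be a unit vector with $v_1=\langle v,\mathbf e\rangle>0$ and $v_1'=\langle v',\mathbf e\rangle>0$. Let $\mu^\perp,\nu^\perp$ be the projections of $\mu,\nu$ onto $\mathbf e^\perp$. Under (5),
$$\log\frac1p\ge nC_0+Q(a,b)+\log(2\pi v_1v_1')-2+(1-\theta)\big[D(\mu^\perp\|\gamma)+D(\nu^\perp\|\gamma)\big].$$

*Proof.* Write $u=u_1\mathbf e+u^\perp$, and factor the density of $U$ as $f^\perp(u^\perp)f(u_1|u^\perp)$. Define
$$\kappa(u^\perp)=\operatorname*{ess\,sup}_{u_1}f(u_1|u^\perp)e^{v_1u_1},$$
and define $g^\perp,\kappa'$ in the same way from $U'$. Since $Q(u,u')\ge Q(u^\perp,u'^\perp)$, inequality (5) implies
$$2\pi p\,\kappa\kappa'\,\frac{f^\perp(u^\perp)g^\perp(u'^\perp)}{\phi(u^\perp)\phi(u'^\perp)}\le\exp\Big(-nC_0-Q(a,b)-\langle v,u^\perp\rangle-\langle v',u'^\perp\rangle+\tfrac\theta2|u^\perp+u'^\perp|^2\Big).\tag{7}$$

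For every real $z$, we have $\Pr(v_1U_1>z\mid U^\perp)\le(\kappa/v_1)e^{-z}$. Thus $v_1U_1$ is conditionally stochastically dominated by $\log(\kappa/v_1)$ plus a unit exponential variable. It follows that
$$\log\kappa(U^\perp)\ge\log v_1-1+v_1\mathbb E[U_1|U^\perp].$$
The last term has mean zero, and the same bound holds for $\kappa'$. Take logarithms in (7) and integrate against the coupling of $U^\perp,U'^\perp$ supplied by (4). ∎

### C. Typical Components

Fix an exact code. We may assume $H(W)\le nC+2L$, since otherwise there is nothing to prove. Each value $w$ gives an instance of (5) with $p=P_W(w)$. Let $\Sigma,\Sigma'$ be its conditional covariance matrices, and define
$$\mathcal E(w)=\log\frac1{P_W(w)}-nC_0-\sigma\langle a,b\rangle,\qquad\Delta(w)=\mathbb E\big[|X|^2-|Y|^2\,\big|\,W=w\big].$$
By (6), $\mathcal E\ge0$. Conditional independence gives $\langle a,b\rangle=\mathbb E[\langle X,Y\rangle|W]$. This variable has mean $sn$ and variance $O(n)$. In particular,
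$$H(W)=nC+\mathbb E\,\mathcal E(W).\tag{8}$$

Call $w$ *good* if $\mathcal E(w)\le L^3$ and $|\langle a,b\rangle-sn|\le L\sqrt n$. By Markov's and Chebyshev's inequalities, $W$ is good with probability $1-O(L^{-2})$.

**Lemma 3.** Uniformly over good $w$, the quantities
$$|a-b|,\quad\|\Sigma-I\|_{\rm HS},\quad\|\Sigma'-I\|_{\rm HS},\quad\mathbb E|\langle b,U\rangle|,\quad\mathbb E|\langle a,U'\rangle|$$
are $\tilde O(1)$, and
$$\mathcal E(w)\ge\log(2\pi cn)-2+\frac{(1-\theta)\Delta(w)^2}{8(1+s)n}-o(1).\tag{9}$$

*Proof.* By (6), $|a-b|^2$ and both relative entropies are $O(L^3)$. If $\lambda_i$ are the eigenvalues of $\Sigma$, the Gaussian maximum entropy bound gives
$$D(\mu\|\gamma)\ge\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$
This bounds first $\max_i\lambda_i$, and then $\sum_i(\lambda_i-1)^2$, by $\tilde O(1)$. The same applies to $\Sigma'$. Since $\sigma b=v-(1-\theta)(a-b)$, Lemma 1 now gives $\mathbb E|\langle b,U\rangle|=\tilde O(1)$. The last quantity is symmetric.

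Next, $|a+b|^2=4sn+\tilde O(\sqrt n)$ and $v,v'=\frac\sigma2(a+b)\pm\frac12(a-b)$. For $\mathbf e=(a+b)/|a+b|$, both $v_1$ and $v_1'$ therefore equal $\sqrt{cn}+\tilde O(1)$.

Let $(n-1)z$ be the second moment of $\mu^\perp$. Then $(n-1)(z-1)=\operatorname{tr}\Sigma-n+\tilde O(1)$, which is $\tilde O(\sqrt n)$. Hence
$$D(\mu^\perp\|\gamma)\ge\tfrac{n-1}2(z-1-\log z)=\frac{(\operatorname{tr}\Sigma-n)^2}{4n}+o(1).$$
With $d=\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'$, Lemma 2 yields
$$\mathcal E(w)\ge\log(2\pi cn)-2+(1-\theta)\Big[\frac{|a-b|^2}2+\frac{d^2}{8n}\Big]-o(1).$$
Finally, $\Delta=\langle a+b,a-b\rangle+d$. By Cauchy–Schwarz, $\Delta^2$ is at most $2|a+b|^2+8n$ times the bracket. The bracket is $\tilde O(1)$, so (9) follows. ∎

### D. A Variance Inequality

**Lemma 4.** $\mathbb E\,\Delta(W)^2\ge8sn-o(n)$.

*Proof.* Let $P=|X|^2-\mathbb E[|X|^2|W]$ and $P'=|Y|^2-\mathbb E[|Y|^2|W]$. Since $\operatorname{Var}(|X|^2-|Y|^2)=4(1+2s)n$, conditional independence gives
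$$\mathbb E\Delta^2=4(1+2s)n-\mathbb EP^2-\mathbb EP'^2.\tag{10}$$
On the other hand,
$$|X-Y|^2-\mathbb E\big[|X-Y|^2\big|W\big]=(P-2\langle b,U\rangle)+(P'-2\langle a,U'\rangle)-2\langle U,U'\rangle .$$
The three terms on the right are orthogonal given $W$, and $\operatorname{Var}|X-Y|^2=8n$. Hence
$$\mathbb E(P-2\langle b,U\rangle)^2+\mathbb E(P'-2\langle a,U'\rangle)^2\le8n-4\,\mathbb E\operatorname{tr}(\Sigma\Sigma')\le4n+o(n).$$
The last step holds because $\operatorname{tr}(\Sigma\Sigma')$ is always nonnegative and equals $n+\tilde O(\sqrt n)$ for good $w$.

By Lemma 3, $\langle b,U\rangle/\sqrt n\to0$ in probability. Its fourth moment is bounded, because
$$\langle b,U\rangle=\mathbb E[\langle X,Y\rangle|W,X]-\mathbb E[\langle X,Y\rangle|W]$$
and $\mathbb E(\langle X,Y\rangle-sn)^4=O(n^2)$. Thus $\mathbb E\langle b,U\rangle^2=o(n)$, and likewise $\mathbb E\langle a,U'\rangle^2=o(n)$. It follows that $\mathbb EP^2+\mathbb EP'^2\le4n+o(n)$. Substitute this in (10). ∎

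By Jensen's inequality, $\mathbb E\Delta^4=O(n^2)$. The values of $W$ that are not good therefore contribute $o(n)$ to $\mathbb E\Delta^2$. Their probability is $o(1/L)$, and $\mathcal E\ge0$ on them. Averaging (9) gives
$$\mathbb E\,\mathcal E(W)\ge\log(2\pi cn)-2+\frac{(1-\theta)s}{1+s}-o(1).$$
Since $(1-\theta)s/(1+s)=\theta$, Theorem 1 follows from (8). ∎

## III. Proof of Theorem 2

We first represent almost all of $\pi_n$ as a continuous mixture of product densities that nearly attain (9). We then replace the mixture by a Poisson codebook and synthesize the remaining mass exactly.

### A. A Continuous Decomposition

Let $|t|\le T:=L/\sqrt n$ and $\tau=t\sqrt n$. For fixed $t$, the *reference law* is given by $(X,Y)\sim\pi_n$ and
$$\xi=\theta(e^tX+e^{-t}Y)+\sqrt\theta N,$$
where $N\sim\gamma$ is independent of $(X,Y)$. Write $\varphi_t(\xi|x,y)$ for the conditional density of $\xi$.

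The terms in $\langle x,y\rangle$ cancel in $\pi_n\varphi_t$. Hence, given $\xi$, the vectors $X$ and $Y$ are independent, with
$$X\sim\mathcal N(e^t\xi/\alpha_t,\,I/\alpha_t),\qquad Y\sim\mathcal N(e^{-t}\xi/\alpha_{-t},\,I/\alpha_{-t}),\qquad\alpha_t=1-\theta+\theta e^{2t}.$$
The coordinates of $\xi$ are i.i.d. centered Gaussians with variance $s+O(t^2)$.

Define
$$k(u)=\tfrac L{L+1}\min(e^{Lu},e^{-u}),\qquad S_t(x)=\sigma e^t\langle\xi,x\rangle-\beta t(|x|^2-sn).$$
The function $k$ is a probability density with mean $1-1/L$. It satisfies $k(u)\le\min(1,e^{-u})$ and $|k'|\le Lk$, where we set $k'(0)=0$. For $\psi\in\mathbb R$, put
$$J_t(x)=2ce^{2t}|x|^2-\beta(|x|^2-sn)+\sigma c\big(e^{2t}|x|^2-(1+s)n\big)\frac{k'}{k}\big(S_t(x)-\psi\big).$$
On the shell $\mathcal B=\{x:\big||x|^2-(1+s)n\big|\le L^3\sqrt n\}$, we have
$$J_t(x)=\beta n+\tilde O(\sqrt n)>0.\tag{11}$$

Let $\Psi$ be the distribution function of the difference of two independent variables with density $k$. For fixed $(x,y)$, define
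$$F_t=S_t(x)-S_{-t}(y),\qquad m(t)=\int\Psi(F_t)\,\varphi_t(\xi|x,y)\,d\xi\in[0,1].$$
The next identity lets us choose $t$ so that $F_t$ is close to zero while preserving the product structure.

**Lemma 5.** For every $(x,y)$,
$$m'(t)=\iint\varphi_t(\xi|x,y)\,k(S_t(x)-\psi)\,k(S_{-t}(y)-\psi)\,\big[J_t(x)+J_{-t}(y)\big]\,d\psi\,d\xi.\tag{12}$$

*Proof.* Given $(x,y)$, the variable $F_t$ is Gaussian with mean and variance
$$A_t=c(e^{2t}|x|^2-e^{-2t}|y|^2)-\beta t(|x|^2+|y|^2-2sn),\qquad B_t=\sigma c\,|e^tx-e^{-t}y|^2.$$
The function $\Psi$ has two bounded continuous derivatives, so the heat equation gives
$$m'(t)=A_t'\,\mathbb E\Psi'(F_t)+\tfrac12B_t'\,\mathbb E\Psi''(F_t).$$
Neither derivative $A_t'$ nor $B_t'$ involves $\langle x,y\rangle$. In particular,
$$\tfrac12B_t'=\sigma c\big(e^{2t}|x|^2-(1+s)n\big)-\sigma c\big(e^{-2t}|y|^2-(1+s)n\big).$$
Now use
$$\Psi'(u-u')=\int k(u-\psi)k(u'-\psi)\,d\psi,$$
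$$\Psi''(u-u')=\int k'(u-\psi)k(u'-\psi)\,d\psi=-\int k(u-\psi)k'(u'-\psi)\,d\psi.$$
Apply the first expression for $\Psi''$ to the $x$-term of $B_t'$, and the second to the $y$-term. ∎

Let $\omega=(t,\xi,\psi,i)$ with $i\in\{1,2\}$. Consider the following density in $(\omega,x,y)$, for $|t|\le T$ and $(x,y)\in\mathcal B^2$:
$$\pi_n(x,y)\,\varphi_t(\xi|x,y)\,k(S_t(x)-\psi)\,k(S_{-t}(y)-\psi)\times\begin{cases}J_t(x),&i=1,\\J_{-t}(y),&i=2.\end{cases}\tag{13}$$
It is nonnegative by (11). For each $\omega$, it is a function of $x$ times a function of $y$. By Lemma 5, its integral over $\omega$ is $\pi_n(x,y)[m(T)-m(-T)]\le\pi_n(x,y)$.

We restrict (13) further by the conditions
$$\big||\xi|^2-sn\big|\le L\sqrt n,\qquad|\psi-\theta n|\le L^2\sqrt n,\tag{14}$$
$$|S_t(x)-\psi|\le L^2,\qquad|S_{-t}(y)-\psi|\le L^2.\tag{15}$$
These preserve the product structure. Write the restricted measure as $\mathsf P(d\omega)f_\omega(x)g_\omega(y)\,dx\,dy$, where $f_\omega,g_\omega$ are probability densities. Then, at every point,
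$$\bar\pi(x,y):=\int f_\omega(x)g_\omega(y)\,\mathsf P(d\omega)\le\pi_n(x,y).\tag{16}$$

**Lemma 6.** The total mass of $\mathsf P$ differs from $1$ by a negligible amount, and
$$\int\tau^2\,d\mathsf P\le\frac{c}{2\beta^2}+o(1).$$

*Proof.* Put $\Xi=c(|X|^2-|Y|^2)+\sigma\sqrt\theta\langle N,X-Y\rangle$. This is a sum of $n$ i.i.d. centered subexponential variables, and
$$\mathbb E\Xi^2=4c^2(1+2s)n+2\sigma cn=2cn.$$
Under each reference law, $F_t=\Xi+2\beta nt+\tilde O(1)$ outside an event of negligible probability. Also, $1-\Psi(L^2)=\Psi(-L^2)$ is negligible.

By Lemma 5, the mass that (13) gives to $\{|t|>t_0\}$ is at most $\mathbb E[1-m(t_0)+m(-t_0)]$, and it is also at most $1$. For $0\le t_0\le T$, it is therefore bounded by
$$\Pr\big(|\Xi|\ge2\beta nt_0-\tilde O(1)\big)$$
plus a negligible term. Integrating this tail bound proves the second claim.

The mass missing from (13) is at most $\Pr((X,Y)\notin\mathcal B^2)+\mathbb E[1-m(T)+m(-T)]$. This is negligible by the same estimate and Bernstein's inequality.

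It remains to consider (14) and (15). For each $t$, the density (13) is at most $O(n)$ times the reference law extended by an independent variable $S_t(X)-\psi\sim k$. Under that extended law, Bernstein's inequality and the tails of $k$ show that (14) and the first condition in (15) fail with negligible probability. Here we use that $\langle\xi,X\rangle=sn+O(L\sqrt n)$ outside an event of negligible probability. The second condition in (15) is symmetric. ∎

### B. Evaluation of the Components

Fix $\omega$ satisfying (14). Put $\mathbf e=\xi/|\xi|$ and write $x=x_1\mathbf e+x^\perp$, and similarly for $y$. Let $a,b$ be the means of $f_\omega,g_\omega$. By symmetry, both are multiples of $\mathbf e$.

**Lemma 7.** There is a sequence $\varepsilon_n\to0$, independent of $\omega$, such that
$$\frac{f_\omega(x)g_\omega(y)}{\pi_n(x,y)}\le\exp\Big(\ell(\omega)-\tfrac\theta2\big|e^{\theta t}x^\perp+e^{-\theta t}y^\perp\big|^2\Big)\tag{17}$$
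for all $x,y$, where
$$\ell(\omega)=nC_0+\sigma\langle a,b\rangle+\log(2\pi cn)-2+2\beta\theta(1+s)\tau^2+\varepsilon_n .$$
On the support of $f_\omega$,
$$x_1=|\xi|+\tilde O(1),\qquad|x^\perp|^2=n+\tilde O(\sqrt n),\qquad f_\omega(x)\le e^{o(n)}\phi(x-\xi).\tag{18}$$
The same estimates hold for $g_\omega$.

*Proof.* Write $r=|x^\perp|^2$ and $\bar r_t=(n-1)/\alpha_t$. Then
$$S_t(x)=h_t(x_1)-\beta tr,\qquad h_t(z)=\sigma e^t|\xi|z-\beta t(z^2-sn).$$

*Step 1: the shape of $f_\omega$.* Conditions (14), (15) and $x\in\mathcal B$ force $x_1=\sqrt{sn}+O(L^2)$. Hence $r=n+O(L^3\sqrt n)$. In this range of $x_1$, we have $h_t'=\sqrt{cn}+\tilde O(1)$.

Let $a_1=\sqrt{sn}+O(L^2)$ solve $h_t(a_1)-\beta t\bar r_t=\psi+1$. On the support, $x_1-a_1=\tilde O(n^{-1/2})$, and
$$\sqrt{cn}\,(x_1-a_1)=S_t(x)-\psi-1+\beta t(r-\bar r_t)+\tilde O(n^{-1/2}).\tag{19}$$
The reference conditional density of $x_1$ is therefore constant on the support, up to a factor $1+\tilde O(n^{-1/2})$. By (11), so is $J_t$.

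Let $\phi_t^\perp$ be the $\mathcal N(0,I/\alpha_t)$ density on $\mathbf e^\perp$. Under it, $|r-\bar r_t|\le L\sqrt n$ except with negligible probability. For such $r$, the whole interval of $x_1$ near $a_1$ allowed by (15) lies in $\mathcal B$. Normalizing, we obtain on the support
$$f_\omega(x)=\big(1+\tilde O(n^{-1/2})\big)\sqrt{cn}\;k(S_t(x)-\psi)\,\phi_t^\perp(x^\perp).\tag{20}$$
This proves (18).

It also shows that, under $f_\omega$, the law of $(S_t-\psi,x^\perp)$ is within total variation distance $\tilde O(n^{-1/2})$ of $k\otimes\phi_t^\perp$. Each term in (19) is $\tilde O(1)$ on the support. Averaging (19) therefore gives
$$\sqrt{cn}\,(\langle a,\mathbf e\rangle-a_1)=-1/L+\tilde O(n^{-1/2})=o(1).$$
The same analysis applies to $g_\omega$, with $-t$ in place of $t$ and a number $b_1$ in place of $a_1$.

*Step 2: the difference of the means.* Subtracting the equations that define $a_1$ and $b_1$ gives
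$$\sigma|\xi|(e^ta_1-e^{-t}b_1)=2\beta tn+\tilde O(1).$$
Thus $a_1-b_1+2\sqrt s\,\tau=2(1-\theta)\sqrt s\,\tau+\tilde O(n^{-1/2})$, and consequently
$$Q(a,b)=\sigma\langle a,b\rangle+2\beta\theta s\,\tau^2+o(1).\tag{21}$$

*Step 3: the likelihood ratio.* Put $u=x-a$, $u'=y-b$ and $r'=|y^\perp|^2$. Discarding the $\mathbf e$-component gives
$$-|u+u'|^2\le-\big|e^{\theta t}x^\perp+e^{-\theta t}y^\perp\big|^2+(e^{2\theta t}-1)r+(e^{-2\theta t}-1)r'.\tag{22}$$
Since $v=(\sqrt{cn}+\tilde O(1))\mathbf e$, Step 1 shows that
$$\langle v,u\rangle=S_t(x)-\psi-1+\beta t(r-\bar r_t)+o(1).$$
Let $\lambda_t=\frac\theta2(e^{2\theta t}-e^{2t})=-\beta t+O(t^2)$. Using (20) and $\log k(z)+z\le0$, we obtain
$$\begin{aligned}\log\frac{f_\omega(x)}{\phi(u)}+\langle v,u\rangle+\tfrac\theta2(e^{2\theta t}-1)r
&\le\tfrac12\log(2\pi cn)-1+\tfrac{n-1}2\log\alpha_t+\lambda_tr+\beta t(r-\bar r_t)+o(1)\\
&=\tfrac12\log(2\pi cn)-1+(n-1)\Big[\tfrac12\log\alpha_t+\frac{\lambda_t}{\alpha_t}\Big]+o(1).\end{aligned}$$
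The second line uses $(\lambda_t+\beta t)(r-\bar r_t)=\tilde O(n^{-1/2})$.

The last bracket equals $\theta^2t+\beta\theta t^2+O(|t|^3)$. When we add the corresponding inequality for $g_\omega$, the linear terms cancel and the brackets contribute $2\beta\theta\tau^2+o(1)$. Combining this with (3), (21) and (22) proves (17). ∎

By (18), $\ell(\omega)=nC+o(n)$ uniformly. Since $\bar\pi\le\pi_n$ misses only negligible mass,
$$\int\langle a,b\rangle\,d\mathsf P=\int\langle x,y\rangle\,\bar\pi(x,y)\,dx\,dy=sn+o(1).$$
Also, $2\beta\theta(1+s)\cdot c/(2\beta^2)=\theta$. Lemmas 6 and 7 thus give
$$\int\ell\,d\mathsf P\le\Gamma_n+o(1).\tag{23}$$

### C. A Poisson Codebook

Let $\Pi$ be a Poisson point process with the finite intensity measure $e^{\ell(\omega)}\mathsf P(d\omega)$. Put
$$\chi_\omega(x,y)=e^{-\ell(\omega)}\frac{f_\omega(x)g_\omega(y)}{\pi_n(x,y)}\in[0,1],\qquad\epsilon=n^{-10}.$$
Partition $\mathbb R^{2n}$ by a grid of half-open cubes of side $\eta=n^{-20}$. Shift the grid uniformly at random, independently of $\Pi$. Let $(\hat x,\hat y)$ be the center of the cube containing $(x,y)$.

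The next lemma shows that passing to a discrete codebook does not cost a constant factor in the weights.

**Lemma 8.** Given any position of the grid, with probability $1$ minus a negligible amount,
$$\sum_{\omega\in\Pi}\chi_\omega(x,y)\le1+2\epsilon\quad\text{at every cube center }(x,y).\tag{24}$$

*Proof.* Only the $e^{O(nL)}$ centers in $\mathcal B^2$ matter. Call $\omega$ *near* $(x,y)$ if $|x+y-2\xi|\le n^{1/4}$.

*Codewords that are not near.* For these, (17) and (18) give $\chi_\omega(x,y)\le\zeta:=e^{-\theta\sqrt n/4}$. Their sum $Z$ has mean at most $\bar\pi/\pi_n\le1$. For $0\le\lambda\le1/\zeta$, the Poisson exponential formula gives
$$\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2\zeta.$$
Hence $\Pr(Z>\mathbb EZ+\epsilon)\le e^{-\epsilon^2/(4\zeta)}$. This remains negligible after a union bound. We may therefore assume that $Z\le\bar\pi/\pi_n+\epsilon$ at every center.

*At most one codeword is near.* Two codewords near the same point satisfy $|\xi-\xi'|\le n^{1/4}$. The $\xi$-marginal of the intensity has mass and density at most $e^{O(n)}$. A ball of radius $n^{1/4}$ in $\mathbb R^n$ has volume $e^{O(n)}n^{-n/4}$. So the expected number of such pairs is negligible, and we may assume there are none.

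*Centers with a near codeword.* At such a center, $|e^tx+e^{-t}y|^2=4sn+o(n)$ for every $|t|\le T$. Under $\varphi_t(\cdot|x,y)$, the mean of $|\xi|^2$ is then
$$(4\theta^2s+\theta)n+o(n)=(s-2\theta^2)n+o(n).$$
By Gaussian concentration, the first condition in (14) has exponentially small probability under $\varphi_t(\cdot|x,y)$. By (11) and (13), $\bar\pi(x,y)/\pi_n(x,y)$ is then exponentially small, and so at most $\epsilon$. The sum in (24) at this center is at most $1+Z\le1+2\epsilon$.

At every other center, the sum equals $Z\le1+\epsilon$. ∎

### D. Exact Completion

For each codeword, define
$$q_\omega(x,y)=(1-3\epsilon)e^{-\ell(\omega)}f_\omega(\hat x)g_\omega(\hat y),\qquad p_\omega=\iint q_\omega\,dx\,dy .$$
Each $q_\omega$ is a product function. On cubes with center in $\mathcal B^2$, we have $\pi_n(\hat x,\hat y)\le(1+O(n\eta))\pi_n(x,y)$. Thus $q_\omega\le\pi_n$ always, and (24) implies $\sum_{\omega\in\Pi}q_\omega\le\pi_n$.

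If (24) fails, discard all codewords. Let $\pi'\ge0$ be $\pi_n$ minus the sum of the retained $q_\omega$, and let $\delta=\int\pi'$. On each grid cube, $\pi'$ equals $\pi_n$ minus a constant.

**Lemma 9.** The function $\pi'$ is a countable sum of product probability densities with weights $p_j$ satisfying
$$\sum_jp_j\log\frac1{p_j}=O\big(n^2\sqrt{\delta+\epsilon}\big).$$

*Proof.* Subdivide the grid into cubes of side $\eta2^{-l}$, for $l\ge0$. Let $\pi_l'$ be the infimum of $\pi'$ on each such cube, and set $\pi'_{-1}=0$. Then
$$\pi'=\sum_{l\ge0}(\pi_l'-\pi_{l-1}').$$
This writes $\pi'$ as a combination of uniform densities on cubes $\mathcal C$ of level $l$, with weights $p_{l,\mathcal C}\ge0$. Each uniform density is a product.

Since $|\nabla\log\pi_n(z)|\le|z|$, we have $\int(\pi'-\pi_l')=O(n\eta2^{-l})$. Therefore $\sum l\,p_{l,\mathcal C}\le\epsilon$ for large $n$.

Compare the weights with the probability vector $2^{-l-1}\pi_n(\mathcal C)$. For every $z\in\mathcal C$,
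$$-\log\big(2^{-l-1}\pi_n(\mathcal C)\big)=O(nl+nL+|z|^2).$$
The log-sum inequality now gives
$$\sum p_{l,\mathcal C}\log\frac1{p_{l,\mathcal C}}\le\delta\log\frac1\delta+O\Big(n\epsilon+nL\delta+\int|z|^2\pi'(z)\,dz\Big).$$
By Cauchy–Schwarz and $\pi'\le\pi_n$, the last integral is $O(n\sqrt\delta)$. ∎

Let $W$ index the retained codewords together with the components of Lemma 9. This is an exact synthesis code. With $H_1=\sum_{\omega\in\Pi}p_\omega\log(1/p_\omega)$, its entropy satisfies
$$H(W)\le H_1+O\big(n^2\sqrt{\delta+\epsilon}\big).$$

The average of $p_\omega$ over the grid shift is $(1-3\epsilon)e^{-\ell(\omega)}$. By concavity of $p\log(1/p)$ and (23),
$$\mathbb EH_1\le\int(\ell+4\epsilon)\,d\mathsf P\le\Gamma_n+o(1).$$

By Lemma 6, $\sum_{\omega\in\Pi}p_\omega$ has mean $1-O(\epsilon)$. Given the grid, its mean and variance are at most $1$, by (16) and $p_\omega\le1$. Lemma 8 and Cauchy–Schwarz then show that the expected discarded mass is negligible. Hence $\mathbb E\delta=O(\epsilon)$.

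It follows that $\mathbb E\big[H_1+n^3\sqrt{\delta+\epsilon}\,\big]\le\Gamma_n+o(1)$. A realization that does not exceed this expectation gives an exact code with
$$H(W)\le\Gamma_n+o(1),\qquad\delta=O(n^{-4}).\tag{25}$$
This proves Theorem 2, and with Theorem 1 it proves Theorem 3. ∎

## IV. Proof of Theorem 4

Let $\mathcal K$ be the alphabet of $K$, so that $\log|\mathcal K|=nR_0+o(1)$.

### A. Converse

For any exact channel synthesis code, $X-(M,K)-Y$ is a Markov chain. By Theorem 1,
$$H(M|K)=H(M,K)-\log|\mathcal K|\ge\Gamma_n-nR_0-o(1).$$

### B. Achievability

Take the code in (25). We first bound the posterior probability of a codeword given $X$.

By (18), $\int g_\omega(\hat y)\,dy\le e^{o(n)}$ and $f_\omega(\hat x)\le(2\pi e)^{-n/2}e^{o(n)}$. Whenever $\hat x\in\mathcal B$, the density of $X$ at $x$ is $(2\pi e(1+s))^{-n/2}e^{o(n)}$. Since $\ell=nC+o(n)$ and $C-\frac12\log(1+s)=R_0^*$, we obtain
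$$\Pr(W=\omega\mid X=x)\le e^{-nR_0^*+o(n)}\tag{26}$$
uniformly over $x$ and over codewords $\omega$. The other values of $W$ have total probability $\delta=O(n^{-4})$.

We extract the shared randomness from $W$ by random hashing, as in [14]. Let $\mathsf h$ assign independent uniform labels in $\mathcal K$ to the values of $W$. A subprobability vector with entries at most $\zeta$ is mapped by $\mathsf h$ to within expected $\ell^1$ distance $\sqrt{|\mathcal K|\zeta}$ of the uniform vector of the same mass. This follows by bounding the variance at each label and applying Cauchy–Schwarz.

By (26) and $R_0<R_0^*$, there is therefore a fixed $\mathsf h$ for which the law of $(X,\mathsf h(W))$ is within total variation distance $O(n^{-4})$ of $P_X\otimes\mathrm{Unif}(\mathcal K)$.

Apply a maximal coupling conditionally on $X$. This generates, from $(X,\mathsf h(W))$ and fresh randomness, a variable $K$ that is exactly uniform and independent of $X$, with
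$$\Pr(K\ne\mathsf h(W))=O(n^{-4}).$$
The Markov chain $(X,K)-W-Y$ holds. The sender can thus draw $M=W$ from $P_{W|XK}$, and the receiver can draw $Y$ from $P_{Y|W}$. The resulting law of $(X,Y)$ is exactly $\pi_n$.

By Fano's inequality, $H(K|W)=o(1)$. Hence
$$H(M|K)=H(W)-\log|\mathcal K|+H(K|W)\le\Gamma_n-nR_0+o(1).\qquad∎$$
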